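\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\TV}{\mathcal{D}_{TV}}
\newcommand{\KL}{\mathcal{D}_{KL}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Adversarial Bandits with Unbounded Anonymous Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial $K$-armed bandits in which each loss arrives after a delay, and the learner sees only the sum of the losses arriving in a round. Earlier bounds for this setting depend on the largest delay. We determine the minimax regret when delays are unbounded. If at most $M(L)$ rounds have delay $L$ or more, it is $\Theta(\min\{T,\min_L(\sqrt{KLT}+M(L))\})$, with absolute constants. In particular, total delay $D\le T^2/K$ gives $\Theta(\sqrt{KT}+(KTD)^{1/3})$, so the largest delay cannot be replaced by the average delay in the known bound. An oblivious adversary forces $\Omega(K^{1/3}T^{2/3})$ regret without ever having two losses in transit. The general rate is also tight, up to logarithmic factors, when each arm has i.i.d.\ delays that are independent of the losses. If all arms share one delay distribution, however, $\sqrt{T}$ regret is attainable even when its mean is infinite.
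\end{abstract}

\section{Introduction}
In the adversarial multi-armed bandit problem \cite{auer}, a learner picks an arm $a_t\in[K]$ in each of $T$ rounds and pays a loss $l_t(a_t)\in[0,1]$ fixed by an adversary. It is told nothing about the other arms. Its performance is measured by the expected regret
\[
R_T=\E\left[\sum_{t=1}^T l_t(a_t)\right]-\min_{a\in[K]}\sum_{t=1}^T l_t(a).
\]

In many applications the outcome of an action comes late and carries no label. A purchase may follow an advertisement by minutes or by months, and a daily sales figure does not say which advertisements produced it. Pike-Burke et al.\ \cite{pike} modeled this by showing the learner only the sum of the outcomes that arrive in each round. For stochastic outcomes and i.i.d.\ delays with known mean $\bar d$, they obtained regret $\Oh(\sqrt{KT\log K}+K\bar d\log T)$. No bound on individual delays is needed.

Cesa-Bianchi et al.\ \cite{cgm18,ccc22} treated adversarial losses, each of which may be split into parts delayed by at most $d$ rounds. They proved an $\Oh(\sqrt{(d+1)KT})$ upper bound, and a lower bound that matches it up to a logarithmic factor. Wang, Wang and Huang \cite{wwh} let the splitting depend on the learner's actions and obtained regret of order $T^{2/3}$. Wan, Sun and Zhang \cite{wsz} showed that such an adaptive adversary does force $\tilde\Omega(K^{1/3}T^{2/3})$ regret.

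All of these adversarial upper bounds assume that every delay is small. For labeled feedback, Cesa-Bianchi, Gentile and Mansour \cite{cgm19} conjectured that the largest delay can be replaced by the average delay. This turned out to be true: total delay $D$ allows regret $\Oh(\sqrt{KT}+\sqrt{D\log K})$ \cite{thune,zs}. To our knowledge, the same question for anonymous feedback has remained open. The labeled results and the stochastic result both suggest the answer $\sqrt{K(T+D)}$.

\paragraph{Contribution.}We show that this answer is wrong, and find the correct one for every bound on the tail of the delays. Suppose the learner knows that at most $M(L)$ rounds have delay at least $L$, for each $L\ge1$. Up to absolute constants, the minimax regret against an oblivious adversary is
\begin{equation}\label{eq:phi}
\Phi(M)=\min\Big\{T,\ \min_{L\ge1}\big(\sqrt{KLT}+M(L)\big)\Big\}.
\end{equation}
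For total delay $D\le T^2/K$ the rate is $\sqrt{KT}+(KTD)^{1/3}$. An average delay of one round, which is free with labeled feedback, therefore raises the regret to $K^{1/3}T^{2/3}$. Our lower bound uses unsplit binary losses and delays that do not depend on the arm. For bounded delays it also removes the logarithmic gap in \cite{ccc22}.

We then show that the adversary does not need to schedule the delays. The lower bound holds up to a factor $\Oh(\log^4T)$ when each arm has an unknown delay distribution, from which delays are drawn independently of everything else. It is essential here that the distributions may differ. If they are equal, as in the analysis of \cite{pike}, we obtain regret $\Oh(\sqrt{KLT})$ for any known bound $L\ge1$ on the median delay.

The lower bounds are the main work. They rest on the idea of \cite{wsz}: hold back the difference between the arms so that all arms look alike in the current round, and repay it slowly under the cover of noise. The adversary of \cite{wsz} does this by watching the learner and splitting losses. We show that a few long delays have the same effect with neither ability.

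\paragraph{More Related Work.}Labeled feedback with variable delays is also studied in \cite{bistritz,gj}. Arm-dependent delays without anonymity appear in \cite{manegueu,hoeven}. In \cite{li}, the time stamp of a loss is missing but its arm is known. For stochastic anonymous feedback, \cite{wwh} allows unbounded, arm-dependent spreads and obtains logarithmic regret. Hiding a gap behind a drifting common loss goes back to \cite{cds,ddkp}. Our first algorithm uses the random update times of \cite{ccc22}, which originate in \cite{dhk}, and pays separately for very late losses as in \cite{thune}.

\section{Model Setting}
Throughout, $2\le K\le T$ and the learner knows $T$.

\paragraph{Adversary setting.}The adversary is oblivious. Before the game it fixes each loss $l_t(a)\in[0,1]$ and the distribution of each delay $d_t(a)\in\{0,1,2,\dots\}$. The delays are drawn independently of one another and of the learner's random seed.

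\paragraph{Delay setting.}At the end of round $t$ the learner observes only
\[
l_t^o=\sum_{s\le t}l_s(a_s)\,\I[s+d_s(a_s)=t].
\]
We distinguish three kinds of delays. They are \emph{scheduled} if $d_t(a)=d_t$ is deterministic and the same for all arms, as in \cite{thune,zs}. In this case the loss of round $s$ is \emph{in transit} at time $t$ if $s\le t<s+d_s$. They are \emph{stationary} if the distribution of $d_t(a)$ depends only on $a$. They are \emph{shared} if it depends on neither $t$ nor $a$.

\begin{definition}[delay profile]
A profile is a non-increasing function $M:\{1,2,\dots\}\to[0,\infty)$. The delays \emph{obey} $M$ if
\[
\sum_{t=1}^T\max_a\Pp(d_t(a)\ge L)\le M(L)\qquad\text{for all }L\ge1.
\]
\end{definition}

The learner knows $M$, but not the delays or their distributions. The quantity \eqref{eq:phi} is governed by a single delay length.

\begin{lemma}\label{lem:scale}
Either $\Phi(M)\le2\sqrt{KT}$, or some integer $1\le L\le T/K$ satisfies $M(L)\ge\sqrt{KLT}\ge\Phi(M)/3$.
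\end{lemma}
\begin{proof}
If $M(1)<\sqrt{KT}$, the first case holds. Otherwise take the largest $L\le T/K$ with $M(L)\ge\sqrt{KLT}$. Then $\sqrt{K(L+1)T}$ exceeds $M(L+1)$ or exceeds $T$. Either way $\Phi(M)\le2\sqrt{K(L+1)T}\le3\sqrt{KLT}$.
\end{proof}

\section{Upper Bound}
Both of our algorithms keep one arm for a batch of random length and then report a number to a base algorithm $\mathcal B$. For $\mathcal B$ we use the Tsallis-entropy method of \cite{ab} with learning rate $\eta$. In step $k$ it draws an arm $z_k\sim p_k$, receives $g_k\ge0$, and sets $\hat g_k(a)=g_k\I[z_k=a]/p_k(a)$. The distribution $p_k$ minimizes $\eta\sum_{j<k}\langle p,\hat g_j\rangle-2\sum_a\sqrt{p(a)}$ over the simplex. The following standard properties are proved in the Appendix.

\begin{lemma}\label{lem:base}
For every $N$, every arm $a$ and every outcome of the draws,
\[
\sum_{k=1}^N\big(g_k-\hat g_k(a)\big)\le\frac{2\sqrt K}{\eta}+2\eta\sum_{k=1}^N\frac{g_k^2}{\sqrt{p_k(z_k)}}.
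\]
The total variation distance between $p_k$ and $p_{k+1}$ is at most $2\eta g_k$.
\end{lemma}

Cut time into \emph{cells} of $L$ rounds. A loss with delay below $L$ arrives in its own cell or the next one. So if an arm is kept for two cells, the feedback in the second belongs to that arm, apart from losses with long delays. Algorithm~\ref{algo:main} samples such cells at random.

\begin{algorithm}[ht]
\caption{Random-batch wrapper}\label{algo:main}
\begin{algorithmic}[1]
\Require Cell length $1\le L\le T$
\State $J\gets\lceil T/L\rceil$; draw independent fair bits $c_1,\dots,c_J$
\State start $\mathcal B$ with $\eta=J^{-1/2}$ and obtain an arm from it
\For{$j=1,\dots,J$}
\State play the current arm $x_j$ throughout cell $j$; let $O_j$ be the total feedback in the cell
\If{$j\ge2$ and $(c_{j-1},c_j)=(0,1)$}
\State report $\min\{1,O_j/(2L)\}$ to $\mathcal B$ and obtain a new arm
\EndIf
\EndFor
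\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
If the delays obey $M$, Algorithm~\ref{algo:main} has $R_T\le40\sqrt{KLT}+9M(L)$. Hence a learner that knows $M$ can ensure $R_T\le40\,\Phi(M)$.
\end{theorem}
\begin{proof}
Pad the last cell with zero losses and draw all delays in advance. Split the total loss of arm $a$ in cell $j$ as $u_j(a)+v_j(a)+w_j(a)$. These are the parts that would arrive in cell $j$, in cell $j+1$, and later. Fix a comparison arm $a$. Since $x_j$ is independent of the delays of cell $j$,
\begin{equation}\label{eq:late}
\E\sum_jw_j(a)\le M(L),\qquad \E\sum_jw_j(x_j)\le M(L).
\end{equation}
For $j\ge2$ let $f_j=u_j+v_{j-1}$, which is at most $2L$.

Condition on the bits and the delays. Let $j_1<j_2<\cdots$ be the cells that end with a report. No two are adjacent, so there are at most $J/2$ of them and $x_{j_k-1}=x_{j_k}=z_k$. Let $g_k(a)\in[0,1]$ be the number that would be reported if $z_k$ were $a$. It is determined before $z_k$ is drawn, and it is the conditional mean of $\hat g_k(a)$. Since $\sum_{a'}\sqrt{p_k(a')}\le\sqrt K$, Lemma~\ref{lem:base} gives
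\[
\E\sum_k\big(g_k(z_k)-g_k(a)\big)\le3\sqrt{KJ}.
\]
We have $2Lg_k(z_k)\ge f_{j_k}(z_k)$ and $2Lg_k(a)\le f_{j_k}(a)+y_k$, where $y_k$ is the loss that would reach cell $j_k$ from cells before $j_k-1$. That loss comes from the arms played in earlier batches, or from arm $a$ in batch $k$. Each loss has one arrival cell, so $\sum_ky_k\le\sum_j(w_j(x_j)+w_j(a))$.

Now remove the conditioning. Cell $j\ge2$ ends with a report with probability $1/4$, independently of the pair $(x_{j-1},f_j)$. With \eqref{eq:late} we get
\begin{equation}\label{eq:proxy}
\sum_{j=2}^J\E\big[f_j(x_{j-1})-f_j(a)\big]\le4\big(6L\sqrt{KJ}+2M(L)\big).
\end{equation}
Arm $a$ has total loss at least $\sum_{j\ge2}f_j(a)$. The learner's total loss equals
\[
\sum_{j=2}^Jf_j(x_{j-1})+\sum_{j=2}^J\big(u_j(x_j)-u_j(x_{j-1})\big)+u_1(x_1)+v_J(x_J)+\sum_{j=1}^Jw_j(x_j).
\]
A term of the second sum vanishes unless $j-1=j_k$ for some $k$. In that case its mean, given the bits and delays, is $\E\langle p_{k+1}-p_k,u_j\rangle\le2\eta L$. So this sum has mean at most $L\sqrt J$. By \eqref{eq:late} and \eqref{eq:proxy},
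\[
R_T\le24L\sqrt{KJ}+L\sqrt J+2L+9M(L).
\]
The first claim follows from $J\le2T/L$. The second follows by choosing $L$, since $R_T\le T$ always.
\end{proof}

For shared delays the term $M(L)$ can be avoided. If batch lengths are geometric, every loss has the same chance of arriving inside its own batch. Late arrivals then shrink all differences between arms by one common factor.

\begin{theorem}\label{thm:shared}
Let $1\le L\le T$. End the current batch after each round with probability $\beta=1/(2L)$, independently, and report the total feedback of each batch to $\mathcal B$ with $\eta=(12LT)^{-1/2}$. For shared delays distributed as $d$, this learner has
\[
R_T\le\frac{28\sqrt{KLT}}{\Pp(d\le L)}.
\]
\end{theorem}
\begin{proof}
Only the delay of the played arm matters, so we may take $d_t(a)=d_t$. Continue the game with zero losses until the last batch ends. Let batch $k$ start at round $s_k$ and have length $\tau_k$. Sums over $k$ range over the batches with $s_k\le T$, whose expected number is at most $1+\beta T\le3T/(2L)$.

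Put $F_k(a)=\sum_{t\ge s_k}(1-\beta)^{t-s_k}l_t(a)$. The expected regret against arm $a$ is $\E\sum_k(F_k(z_k)-F_k(a))$. Let $\mathcal H_k$ be the history before batch $k$, including the delays of earlier rounds. The loss of a round $t\ge s_k$ is counted in $g_k$ exactly when the batch lasts through round $t+d_t$. Therefore
\[
\E[g_k\mid\mathcal H_k,z_k=a]=\kappa F_k(a)+y_k,\qquad\kappa=\E(1-\beta)^d\ge\tfrac12\Pp(d\le L),
\]
where $y_k$ comes from earlier rounds and does not depend on $a$. So $\E\sum_k(g_k-\hat g_k(a))$ is $\kappa$ times the expected regret against $a$.

Let $C_k\ge g_k$ count the rounds whose losses arrive during batch $k$. It is independent of $z_k$ given $\mathcal H_k$. Given all batch boundaries, it is a sum of independent bits with mean at most $\tau_k$, so its second moment is at most $\tau_k^2+\tau_k$. Also $\E[\tau_k^2+\tau_k\mid s_k]=2/\beta^2$. Thus $\E\sum_kC_k^2\le12LT$, and Lemma~\ref{lem:base} gives
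\[
\kappa R_T\le2\sqrt K/\eta+24\eta\sqrt K\,LT\le14\sqrt{KLT}.\qedhere
\]
\end{proof}

\section{Lower Bound}
We now show that Theorem~\ref{thm:upper} is tight. Delaying about $\sqrt{KLT}$ losses by up to $L$ rounds is already as harmful as being allowed to delay all of them that long.

\begin{theorem}\label{thm:sched}
Let $1\le L\le T/K$ be an integer. Every learner has $R_T\ge\sqrt{KLT}/7200$ on some instance with binary losses and scheduled delays in which
all delays are at most $L$, at most $\sqrt{KLT}$ of them are nonzero, and at most $\lceil\sqrt{KL^3/T}\rceil$ losses are in transit at any time.
\end{theorem}

\begin{theorem}\label{thm:stat}
Let $1\le L\le T/K$ be an integer. Every learner has $R_T=\Omega(\sqrt{KLT}/\log^4T)$ on some instance with stationary delays in which each delay is at most $L$, and is nonzero with probability at most $\sqrt{KL/T}$.
\end{theorem}

We also use the classical lower bound \cite[Theorem 5.1]{auer}: for $2\le K\le T$, every learner has $R_T\ge\sqrt{KT}/20$ on some binary instance without delays.

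\begin{corollary}\label{cor:rates}
For scheduled delays, the minimax regret has the following orders, with absolute constants.
\begin{enumerate}
\item Under any profile $M$, it is $\Phi(M)$.
\item Under $\sum_t\max_a\E[d_t(a)^p]\le D$ with $p>0$, it is $\min\{T,\sqrt{KT}+(KT)^{p/(2p+1)}D^{1/(2p+1)}\}$.
\item With all delays at most $d$, it is $\min\{T,\sqrt{(d+1)KT}\}$.
\item With at most $\sigma$ losses in transit, for an integer $1\le\sigma\le T/K$, it is $(K\sigma)^{1/3}T^{2/3}$.
\end{enumerate}
Items 1--3 also hold for stationary delays, up to a factor $\Oh(\log^4T)$.
\end{corollary}
\begin{proof}
In the first case of Lemma~\ref{lem:scale}, use the classical bound. In the second, the instances of Theorems~\ref{thm:sched} and~\ref{thm:stat} obey $M$, because $M$ is non-increasing. With Theorem~\ref{thm:upper} this proves item 1. For item 2 take $M(L)=D/L^p$. Markov's inequality gives the upper bound, and the hard instances have total $p$-th moment at most $M(L)L^p=D$. For item 3 take $M(L)=T\,\I[L\le d]$.

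For item 4, replacing $d_t$ by $\min\{d_t,T-t+1\}$ does not affect the game and leaves total delay at most $\sigma T$. So item 2 gives the upper bound. For the lower bound apply Theorem~\ref{thm:sched} with $L=\lfloor(\sigma^2T/K)^{1/3}\rfloor$.
\end{proof}

Here is the intuition. Arms whose average losses differ by $\epsilon$ need to differ in only an $\epsilon$ fraction of the rounds. If just those rounds are delayed, all arms give the same immediate feedback. The losses in transit then keep the account that the adversary of \cite{wsz} keeps by watching the learner. The account is repaid over about $L$ rounds, and noise that varies on the same time scale hides the repayment. The learner is left with about $T/L$ noisy samples, too few to find the best arm when $\epsilon\ll\sqrt{KL/T}$.

Section~\ref{sec:tools} collects tools. Sections~\ref{sec:c1} and~\ref{sec:p1} treat scheduled delays, and Sections~\ref{sec:c2} and~\ref{sec:p2} treat stationary delays.

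\subsection{Information Theoretic Tools}\label{sec:tools}
We write $\TV$ for total variation distance and $\KL$ for Kullback--Leibler divergence, and use Pinsker's inequality $\TV\le\sqrt{\KL/2}$. For discrete laws, the Hellinger distance is $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It is a metric with $\TV\le H$, and it does not grow when the same random map is applied to both laws.

\begin{lemma}\label{lem:chain}
Let $P,Q$ be laws of a finite sequence over a finite set, with conditional laws $P_b,Q_b$ for the $b$-th term given the earlier ones. If $\sum_bH^2(P_b,Q_b)\le x$ along every sequence, then $H^2(P,Q)\le x$.
\end{lemma}
\begin{proof}
Use induction on the length, the identity
\[
H^2(P,Q)=H^2(P_1,Q_1)+\sum_w\sqrt{P_1(w)Q_1(w)}\,H^2\big(P(\cdot\mid w),Q(\cdot\mid w)\big),
\]
and $\sum_w\sqrt{P_1(w)Q_1(w)}\le1$.
\end{proof}

\begin{lemma}\label{lem:blur}
Let $r\ge2$ and $\Pp(N=j)=\frac2r\sin^2(\pi j/r)$ for $j=0,\dots,r$. For $\alpha\in[0,1]$, let $P_\pm$ be the law of $N$ plus an independent bit of mean $(1\pm\alpha)/2$. Then $H(P_+,P_-)\le2\pi\alpha/r$.
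\end{lemma}
\begin{proof}
Let $Q_0,Q_1$ be the laws of $N$ and $N+1$. Their square roots differ at no more than $r$ points, by at most $\sqrt{2/r}\,\pi/r$ at each. So $H^2(Q_0,Q_1)\le2\pi^2/r^2$, and
\[
H^2(P_+,P_-)\le\sum\frac{(P_+-P_-)^2}{P_++P_-}=\alpha^2\sum\frac{(Q_1-Q_0)^2}{Q_1+Q_0}\le2\alpha^2H^2(Q_0,Q_1).\qedhere
\]
\end{proof}

For $h\in[0,\infty)^m$, the compound Poisson law $\CP(h)$ is the law of $\sum_kk\,\Pi_k$, where the $\Pi_k$ are independent Poisson variables with means $h(k)$. Adding independent compound Poisson variables adds their parameters. If $\|h\|_1\le1$, let $\Ber(h)$ put mass $h(k)$ on each $k\in[m]$ and the rest on $0$. The next lemma refines Le Cam's Poisson approximation \cite{lecam}. Its proof is in the Appendix.

\begin{lemma}[exchange coupling]\label{lem:exchange}
Let $\|h\|_1,\|\tilde h\|_1\le\gamma\le1$. The pairs $(X,Y)\sim\Ber(h)\otimes\CP(\tilde h)$ and $(\tilde X,\tilde Y)\sim\Ber(\tilde h)\otimes\CP(h)$ can be coupled so that
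\[
\Pp\big((X,Y)\ne(\tilde X,\tilde Y)\big)\le2\|h-\tilde h\|_1,\qquad
\Pp\big(X+Y\ne\tilde X+\tilde Y\big)\le2\gamma\|h-\tilde h\|_1.
\]
\end{lemma}

\subsection{Construction of Scheduled Delays}\label{sec:c1}
Put $\rho=\sqrt{KLT}/150$. If $L<4$ or $\rho<1$, then $\sqrt{KLT}\le75\sqrt{KT}$ and the classical bound proves Theorem~\ref{thm:sched}. So assume $L\ge4$ and $\rho\ge1$, and set
\[
B=\lfloor T/L\rfloor,\qquad n=\lceil\rho/B\rceil,\qquad\alpha=\frac{\rho}{nB}\le1,\qquad r=L-2n.
\]
Since $B\ge T/(2L)$, we have $\rho/B\le\sqrt{KL^3/T}/75\le L/75$. Hence $n\le\lceil\sqrt{KL^3/T}\rceil$, $n\le L/4$ and $r\ge L/2$.

Fix $Z\in\{0\}\cup[K]$. It names the best arm, and $Z=0$ means that all arms are equal. We draw $B$ independent blocks of $L$ rounds. Leftover rounds have loss $0$. The first $n$ rounds of a block are its \emph{candidates}. Put the other $n+r$ rounds in a uniformly random order. The first $n$ in this order are the \emph{slots} of the respective candidates, and the last $r$ are the \emph{cover}.
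\begin{itemize}
\item Each candidate is \emph{live} with probability $\alpha$, independently. A live candidate has loss $\I[a\ne Z]$ on arm $a$, and this loss is delayed until its slot. The slot's own loss is $0$.
\item A candidate that is not live has loss $0$. The loss of its slot is a fair bit, common to all arms.
\item Draw $N$ as in Lemma~\ref{lem:blur}. On all arms, the first $N$ cover rounds in the random order have loss $1$ and the others have loss $0$.
\end{itemize}
Only live candidates are delayed. So all delays are below $L$, and at most $n$ losses are ever in transit.

\subsection{Proof of Theorem~\ref{thm:sched}}\label{sec:p1}
The feedback in candidate rounds is always $0$. The arms played there are therefore determined by the seed and the earlier blocks. Given these arms, the slots show independent bits. A bit has mean $(1-\alpha)/2$ if arm $Z$ was played at its candidate, and mean $(1+\alpha)/2$ otherwise. The feedback in the last $L-n$ rounds is a binary word whose number of ones is $N$ plus the sum of the bits. Given that number, the word is uniform.

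Let $\Pp^Z$ be the law of the seed and the feedback, and let $n_i$ count the candidates at which arm $i$ is played. Choose $Z\in[K]$ with $\E^0[n_Z]\le nB/K$. The event $A=\{n_Z\le3nB/(2K)\}$ has $\Pp^0(A)\ge1/3$. Define $\Pp'$ like $\Pp^Z$, except that the lower mean is used only for the first $\lfloor3nB/(2K)\rfloor$ candidates at which $Z$ is played. Then $\Pp'(A)=\Pp^Z(A)$.

Fix the seed. Suppose that $y_b\le n$ bits of block $b$ have the lower mean under $\Pp'$. Changing these bits one at a time, Lemma~\ref{lem:blur} shows that the conditional laws of the block under $\Pp^0$ and $\Pp'$ have Hellinger distance at most $4\pi\alpha y_b/L$. Along every history $\sum_by_b^2\le3n^2B/(2K)$. By Lemma~\ref{lem:chain},
\[
H^2(\Pp^0,\Pp')\le\frac{24\pi^2\alpha^2n^2B}{KL^2}\le\frac{48\pi^2\rho^2}{KLT}<\frac1{36}.
\]
This holds for each seed, so $\Pp^Z(A)\ge1/6$.

The learner's excess loss over arm $Z$ is the number $G$ of live candidates at which it plays another arm. Whether a candidate is live is independent of the arm played there. As $nB-n_Z\ge nB/4$ on $A$,
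\[
\E^Z[G]=\alpha\,\E^Z[nB-n_Z]\ge\rho/24.
\]
Let $S\ge G$ be the number of live candidates. It is binomial with mean $\rho\ge1$, so $\E[S^2]\le2\rho^2$ and
\[
\E^Z\big[G\,\I[S>96\rho]\big]\le\frac{\E[S^2]}{96\rho}\le\frac{\rho}{48}.
\]
Hence some realization of the losses and delays has $S\le96\rho\le\sqrt{KLT}$ and expected regret at least $\rho/48=\sqrt{KLT}/7200$.\qed

\subsection{Construction of Stationary Delays}\label{sec:c2}
With stationary delays the adversary cannot reserve slots. A late loss lands on top of another loss, and the masking losses are themselves delayed. We use compound Poisson losses, for which an occasional extra summand looks like a small change of parameter. The parameter follows a damped random walk. Set
\[
m=\lceil\log_2(100T)\rceil\ge8,\qquad\epsilon=\frac{1}{1000m^3}\sqrt{\frac{KL}{T}},\qquad\mu(k)=\frac{2^{-k}}{k}\quad(k\in[m]).
\]
Products and quotients of vectors are taken coordinatewise.

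\paragraph{The walk.}Let $W_0=0\in\mathbb R^m$ and $W_t=(1-1/L)W_{t-1}+\xi_t$, where all coordinates of all $\xi_t$ are independent $\mathcal N(0,1/(256mL))$ variables. Each coordinate of $W_t$ has variance at most $1/(256m)$, so
\begin{equation}\label{eq:range}
\Pp(\|W_t\|_\infty>1/8)\le2me^{-2m}\le2^{-m}.
\end{equation}
Let $\theta_t$ be $\frac12+W_t$ with each coordinate clipped to $[\frac14,\frac34]$. Let $\nu_t$ be $\CP(\theta_t\mu)$ conditioned on $\{0,\dots,m\}$.

Under $\CP(\theta_t\mu)$, the mass at $k$ divided by the mass at $0$ is the coefficient of $z^k$ in $\exp(\sum_j\theta_t(j)\mu(j)z^j)$. This is a polynomial in $\theta_t$ of degree at most $k$ with nonnegative coefficients. It is at most $2^{-k}$, because $\exp(\sum_{j\ge1}(z/2)^j/j)=1/(1-z/2)$. Thus $\CP(\theta_t\mu)$ has mass at most $2^{-m}$ above $m$. Since $\sum_j\mu(j)\le\ln2$,
\begin{equation}\label{eq:nu}
\nu_t(0)\ge\tfrac12,\qquad\nu_t(1)\ge\tfrac1{16},\qquad\nu_t(k)\le2^{-k}\nu_t(0).
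\end{equation}

\paragraph{The games.}For $Z\in\{0\}\cup[K]$ we define \emph{game $Z$}. Given the walk, all losses are independent.
\begin{itemize}
\item Arm $Z$ has loss $k/m$ with probability $\nu_t(k)$ for $0\le k\le m$. Its delay is $0$.
\item Every other arm has loss $k/m$ with probability $\nu_t(k)/(1-\epsilon)$ for $k\in[m]$, and loss $0$ otherwise. Its delay is $0$ with probability $1-\epsilon$, and uniform on $[L]$ otherwise.
\end{itemize}
These delays are stationary, independent of the losses, and as required in Theorem~\ref{thm:stat}. Let $T_Z$ count the plays of arm $Z\in[K]$. Given the walk, $a_t$ is independent of the losses of round $t$. So by \eqref{eq:nu}, in game $Z$,
\begin{equation}\label{eq:gap}
\E^Z\sum_t\big(l_t(a_t)-l_t(Z)\big)\ge\frac{\epsilon}{16m}\,\E^Z[T-T_Z].
\end{equation}

\paragraph{Drawing late losses when they arrive.}Let $I_t=m\,l_t(a_t)\I[d_t(a_t)=0]$ be the immediate part of the loss. Its conditional law is $\nu_t$ for every arm. Suppose $a_s\ne Z$ and $I_s=0$. Then for $k\in[m]$ and $j\in[L]$, round $s$ has loss $k/m$ and delay $j$ with conditional probability $q_s(k)/L$, where
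\[
q_s(k)=\frac{\epsilon}{1-\epsilon}\cdot\frac{\nu_s(k)}{\nu_s(0)}\le2\epsilon2^{-k},\qquad\bar q_s=\sum_kq_s(k)\le\frac12.
\]
Call round $s$ \emph{open at time $t$} if $s<t\le s+L$, $a_s\ne Z$, $I_s=0$, and no positive loss has arrived from it before time $t$. Define
\[
h_{s,t}(k)=\frac{q_s(k)}{L-(t-s-1)\bar q_s}\ \text{ if $s$ is open at time $t$},\qquad h_{s,t}(k)=0\ \text{ otherwise}.
\]
We can generate round $t$ as follows. Draw $W_t$, then draw $I_t\sim\nu_t$ and $X_{s,t}\sim\Ber(h_{s,t})$ for $s<t$ independently, and put
\[
l_t^o=\frac1m\Big(I_t+\sum_{s<t}X_{s,t}\Big).
\]
This gives the feedback its correct law. Indeed, the probabilities $h_{s,t}$ multiply out to $q_s(k)/L$ for each value and delay, and nothing depends on a late loss before it arrives. The advantage of this order is that one round has very little effect on the arrival rate.

\begin{lemma}\label{lem:hazard}
Let $\gamma_k=4\epsilon2^{-k}/L$.
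\begin{enumerate}
\item We have $h_{s,t}(k)\le\gamma_k$. While $s$ stays open, $h_{s,t}(k)$ increases with $t$, by at most $\gamma_k/L$ per round.
\item Consider two histories in which $s$ is open at the same times $t\le\tau$, and in which $\|W_s-\tilde W_s\|_\infty\le\delta$. Over $t\le\tau$, the difference $h_{s,t}(k)-\tilde h_{s,t}(k)$ is at most $8m\delta\gamma_k$ in absolute value, and its absolute increments sum to at most $16m\delta\gamma_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The denominator of $h_{s,t}(k)$ is at least $L/2$. So $h_{s,t}(k)\le2q_s(k)/L$, and an increment lies in $[0,4q_s(k)\bar q_s/L^2]$. This proves item 1.

For item 2, the logarithms of $\theta_s(j)$ and $\tilde\theta_s(j)$ differ by at most $4\delta$. Both $q_s(k)$ and $\bar q_s$ are polynomials in $\theta_s$ of degree at most $m$ with nonnegative coefficients. So their logarithms differ by at most $4m\delta$ between the two histories. Expand
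\[
h_{s,t}(k)=\sum_{i\ge0}\frac{q_s(k)\,\bar q_s^{\,i}}{L}\,\varphi_i(t),\qquad\varphi_i(t)=\I[s\text{ is open at }t]\Big(\frac{t-s-1}{L}\Big)^i.
\]
The $i$-th coefficient is at most $2^{-i}\gamma_k/2$, so it differs between the histories by at most $4m\delta(i+1)2^{-i}\gamma_k/2$. These bounds sum to $8m\delta\gamma_k$. Each $\varphi_i$ takes values in $[0,1]$, and its absolute increments sum to at most $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}\label{sec:p2}
Choose $Z\in[K]$ with $\E^0[T_Z]\le T/K$. We run game $0$ together with a \emph{shadow}, marked by tildes, which uses the same learner and seed. The shadow follows the rules of game $Z$, except that its walk is shifted to make up for the late losses that arm $Z$ no longer produces.

\paragraph{The coupling.}Until a failure is declared, the two copies have the same feedback, and round $t$ is generated as follows. Put
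\[
\Delta_{s,t}=h_{s,t}-\tilde h_{s,t},\qquad U_t=\sum_{s<t}\Delta_{s,t}/\mu,\qquad U_0=0.
\]
These vectors are determined by the past. Since $\gamma_k/\mu(k)\le4\epsilon m/L$, we have $\|U_t\|_\infty\le4\epsilon m\le1/8$. Draw $W_t$ and set $\tilde W_t=W_t+U_t$. If $\|W_t\|_\infty>1/8$, declare failure. Otherwise neither walk is clipped, and
\[
\lambda:=\theta_t\mu-\sum_s\tilde h_{s,t}=\tilde\theta_t\mu-\sum_sh_{s,t}\ge\mu/8.
\]
Draw $C\sim\CP(\lambda)$. Independently for each $s<t$, draw $(X_{s,t},Y_{s,t})$ and $(\tilde X_{s,t},\tilde Y_{s,t})$ by Lemma~\ref{lem:exchange}, applied to $h_{s,t},\tilde h_{s,t}$ with $\gamma=4\epsilon/L$. Set
\[
I_t=C+\sum_sY_{s,t}\sim\CP(\theta_t\mu),\qquad\tilde I_t=C+\sum_s\tilde Y_{s,t}\sim\CP(\tilde\theta_t\mu).
\]
If either value exceeds $m$, redraw it from $\nu_t$ or $\tilde\nu_t$, respectively, and declare failure. Also declare failure if $X_{s,t}+Y_{s,t}\ne\tilde X_{s,t}+\tilde Y_{s,t}$ for some $s$, or if either copy receives more than $m$ positive late losses in this round. Without a failure, the two feedback values are equal. From the moment of a failure, the copies continue independently by the rules of games $0$ and $Z$.

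Let $\tau$ be the round of the first failure, or $T$ if there is none. The first copy has exactly the law of game $0$. The shadow has the conditional laws of game $Z$, except that for $t\le\tau$ its Gaussian step has mean
\[
b_t=U_t-(1-1/L)U_{t-1}.
\]
The chain rule and convexity of the divergence give
\begin{equation}\label{eq:kl}
\KL(\text{shadow}\,\|\,\text{game }Z)\le128mL\;\E\sum_{t\le\tau}\|b_t\|_2^2.
\end{equation}

\paragraph{The copies rarely differ.}Say that $(s,t)$ is a \emph{disagreement} if $t<\tau$ and $(X_{s,t},Y_{s,t})\ne(\tilde X_{s,t},\tilde Y_{s,t})$. Call a round $s<\tau$ \emph{marked} if $a_s=Z$ or if $s$ is one of the two indices of a disagreement. Let
\[
e_s=\I[s\text{ is marked}]+8m\|U_s\|_\infty,\qquad\Gamma=\sum_{s<\tau}e_s.
\]
An unmarked round is open at the same times $t\le\tau$ in both copies. Apply item 2 of Lemma~\ref{lem:hazard} to unmarked rounds and item 1 to marked ones. For all $s<\tau$ this gives
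\begin{equation}\label{eq:delta}
\max_{t\le\tau}|\Delta_{s,t}(k)|\le e_s\gamma_k,\qquad\sum_{t\le\tau}|\Delta_{s,t}(k)-\Delta_{s,t-1}(k)|\le4e_s\gamma_k.
\end{equation}
For each $s$, the vector $\Delta_{s,t}$ is nonzero for at most $L$ values of $t$. Therefore
\begin{equation}\label{eq:sums}
\sum_{t\le\tau}\sum_s\|\Delta_{s,t}\|_1\le4\epsilon\Gamma,\qquad\sum_{t\le\tau}\|U_t\|_\infty\le4\epsilon m\Gamma.
\end{equation}
The event $\{t\le\tau\}$ is determined before round $t$. So by Lemma~\ref{lem:exchange} and \eqref{eq:sums}, the expected number of disagreements is at most $8\epsilon\,\E\Gamma$. Each one marks at most two rounds, and hence
\[
\E\Gamma\le T/K+16\epsilon\,\E\Gamma+32\epsilon m^2\,\E\Gamma.
\]
As $\Gamma$ is bounded and $16\epsilon+32\epsilon m^2\le1/2$, we obtain $\E\Gamma\le2T/K$.

\paragraph{Failure is unlikely.}In one round, each of five events has probability at most $2^{-m}$. The first is the event in \eqref{eq:range}. The next two are $I_t>m$ and $\tilde I_t>m$ before redrawing. The last two are that a copy receives more than $m$ positive late losses, since this number is a sum of independent bits with mean at most $4\epsilon\le1/2$. Unequal sums are controlled by Lemma~\ref{lem:exchange} and \eqref{eq:sums}. Altogether
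\[
\Pp(\text{failure})\le5T2^{-m}+\frac{8\epsilon}{L}\cdot4\epsilon\,\E\Gamma\le\frac1{20}+\frac{64\epsilon^2T}{KL}\le\frac1{10}.
\]

\paragraph{The shift is hard to detect.}Let $t\le\tau$. From time $t-1$ to time $t$, each copy gains at most one open round and loses at most $m+1$. By item 1 of Lemma~\ref{lem:hazard},
\[
\Big|\sum_sh_{s,t}(k)-\Big(1-\frac1L\Big)\sum_sh_{s,t-1}(k)\Big|\le(m+4)\gamma_k,
\]
and the same holds for $\tilde h$. So $|b_t(k)|\le3m\gamma_k/\mu(k)\le12\epsilon m^2/L$. On the other hand, \eqref{eq:delta} gives
\[
\sum_{t\le\tau}|b_t(k)|\le\sum_{t\le\tau}|U_t(k)-U_{t-1}(k)|+\frac1L\sum_{t\le\tau}|U_{t-1}(k)|\le\frac{5\gamma_k\Gamma}{\mu(k)}\le\frac{20\epsilon m\Gamma}{L}.
\]
Multiply these two bounds, sum over $k$, and use \eqref{eq:kl}:
\[
\KL(\text{shadow}\,\|\,\text{game }Z)\le128mL\cdot\frac{240\epsilon^2m^4}{L^2}\cdot\frac{2T}{K}=\frac{61440}{10^6\,m}\le\frac1{50}.
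\]

By Pinsker's inequality and the bound on failure, the laws of the learner's actions in games $0$ and $Z$ have total variation distance at most $1/5$. Hence $\E^Z[T_Z]\le T/K+T/5\le3T/4$. By \eqref{eq:gap}, the expected excess loss over arm $Z$ is at least
\[
\frac{\epsilon T}{64m}=\frac{\sqrt{KLT}}{64000\,m^4}.
\]
The losses are independent of the delays and the seed, so some fixed table of losses gives at least this regret.\qed

\section{Conclusion}
We have determined the minimax regret of adversarial bandits with anonymous feedback under every delay profile. With labels, a bound on the average delay is as useful as a bound on the largest one. Without labels it is not: rare long delays raise the regret from order $\sqrt T$ to order $T^{2/3}$, even when they are i.i.d.\ for each arm. Square-root regret returns when all arms share a delay distribution. We have not settled the logarithmic factor for stationary delays, or the optimal dependence on the distribution for shared delays.

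\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:base}}
The minimizer $p_k$ is interior and satisfies $p_k(a)^{-1/2}=\eta\sum_{j<k}\hat g_j(a)+\chi_k$ for a scalar $\chi_k$. We have $\chi_{k+1}\le\chi_k$, since otherwise every probability would fall. So only the probability of $z_k$ can fall. Writing $p=p_k(z_k)$,
\[
p_{k+1}(z_k)\ge\big(p^{-1/2}+\eta g_k/p\big)^{-2}\ge p-2\eta g_k\sqrt p.
\]
This proves the bound on total variation. It also gives $\langle p_k-p_{k+1},\hat g_k\rangle\le2\eta g_k^2/\sqrt p$.

Let $\psi(p)=-\frac2\eta\sum_a\sqrt{p(a)}$. By induction on $N$, using the optimality of $p_{N+1}$, every distribution $p^*$ satisfies
\[
\psi(p_1)+\sum_{k\le N}\langle p_{k+1},\hat g_k\rangle\le\psi(p^*)+\sum_{k\le N}\langle p^*,\hat g_k\rangle.
\]
Take $p^*$ concentrated on $a$, so that $\psi(p^*)-\psi(p_1)\le2\sqrt K/\eta$. Adding the previous bound for each $k$ and using $\langle p_k,\hat g_k\rangle=g_k$ completes the proof.\qed

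\section{Proof of Lemma~\ref{lem:exchange}}
Both $\TV(\Ber(h),\Ber(\tilde h))$ and $\TV(\CP(h),\CP(\tilde h))$ are at most $\|h-\tilde h\|_1$. So the laws of the two pairs have distance at most $2\|h-\tilde h\|_1$.

For the sums, work with summable signed measures on $\{0,1,\dots\}$, multiplied by convolution. Let $\delta_k$ be the point mass at $k$, and put
\[
x=\sum_kh(k)(\delta_k-\delta_0),\qquad y=\sum_k\tilde h(k)(\delta_k-\delta_0).
\]
Then $X+Y$ has law $(\delta_0+x)e^y$ and $\tilde X+\tilde Y$ has law $(\delta_0+y)e^x$. These are $F(1)$ and $F(0)$, where
\[
z_u=ux+(1-u)y,\qquad F(u)=(\delta_0+z_u)e^{x+y-z_u},\qquad F'(u)=-(x-y)\,z_u\,e^{x+y-z_u}.
\]
For $u\in[0,1]$ the last factor is a compound Poisson law and has norm $1$. Also $\|x-y\|_1\le2\|h-\tilde h\|_1$ and $\|z_u\|_1\le2\gamma$. Hence the laws of the sums have distance $\frac12\|F(1)-F(0)\|_1\le2\gamma\|h-\tilde h\|_1$.

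One coupling attains both distances. Put the pointwise minimum of the two pair laws on the diagonal. The two remainders have the same difference as the original laws, and so do their images under the sum map. Couple the remainders so that their sums agree as often as possible.\qed

\end{document}
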